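# The Deepest Second Descent in High-dimensional Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

When the ratio $\gamma$ of dimension $p$ to sample size $n$ is below one, the limiting error of linear discriminant analysis (LDA) depends on the population only through the Mahalanobis distance. Above one, the pseudoinverse classifier also depends on the covariance matrix. We ask how deep its second descent can be, over all covariance matrices and mean differences with a given Mahalanobis distance. The answer is a reflection law: the smallest limiting error at ratio $\gamma>1$ equals the error of ordinary LDA at ratio $1/(\gamma^2-\gamma+1)$. The lower bound needs no condition on the spectrum, and it holds with a sharp constant whenever $n$ and $p-n$ diverge. In the proportional regime, equality holds if and only if the spectrum is asymptotically flat and the signal lies in diverging spikes, as under compound symmetry. We also show that the known isotropic error is the best possible when the signal direction is generic.

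## 1 Introduction

In many classification problems the features outnumber the observations, and the sample covariance matrix cannot be inverted. A long-standing remedy in linear discriminant analysis (LDA) is to use its Moore–Penrose pseudoinverse. The error of the resulting rule rises to that of random guessing as $p$ approaches $n$ and can fall again afterwards (Raudys and Duin, 1998). This pattern is now called double descent (Belkin et al., 2019).

Lu et al. (2026) give the limiting error for every covariance matrix when $p/n\to\gamma<1$, and for isotropic covariance when $\gamma>1$. The difference between the two results is structural, because ordinary LDA is affine invariant and pseudoinverse LDA is not. A given Mahalanobis distance thus determines one error curve to the left of the peak and a whole family of curves to the right. In this paper we find the lower envelope of that family and the populations that attain it.

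The question concerns all covariance matrices at once, so the usual assumption of a bounded condition number is unavailable. In fact, every optimal sequence violates it. We instead combine exact Wishart identities with a spectral estimate from conic integral geometry, and give a separate argument for the spectra on which that estimate provides no concentration.

### 1.1 Contributions

Our results are as follows.

1. We prove a lower bound on the error of pseudoinverse LDA for every covariance matrix and mean difference; see Theorem 1. The bound is the under-parameterized error curve evaluated at $1/(\gamma^2-\gamma+1)$. It controls the excess over the Bayes error in relative terms, and it allows $p/n\to1$ and $p/n\to\infty$.

2. We show that the bound is attained and, in the proportional regime, determine all cases of equality; see Proposition 1 and Theorem 2. The compound-symmetry design simulated by Lu et al. (2026) is one of them. Corollary 1 gives the exact set of possible limiting errors.

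3. We show that no covariance matrix improves on the isotropic one when the signal direction is random or least favorable; see Theorem 3. The isotropic formula is therefore a minimax value.

### 1.2 Related Literature

Two lines of work are relevant: error formulas for pseudoinverse methods, and lower bounds for over-parameterized regression.

The under-parameterized limit appears in Wang and Jiang (2018). Raudys and Duin (1998) approximate the pseudoinverse error under identity covariance, and its proportional limit is given by J. Cheng et al. (2022) and Lu et al. (2026). The arXiv statement of J. Cheng et al. (2022, Theorem 1) does not restrict the covariance; Proposition 1 shows that a restriction is needed when $\gamma>1$. Bickel and Levina (2004) show that the worst-case error tends to $1/2$ when $p/n\to\infty$, whereas our concern is the best case.

For non-isotropic populations, Hoyle (2011) and Bodnar and Parolya (2024) study the pseudoinverse itself. C. Cheng and Montanari (2024) and C. Cheng (2026) obtain dimension-free approximations in regression under conditions on the spectrum. The closest work to ours is Lu, Yang and Zhang (2024), who analyze the pseudoinverse portfolio in a single-factor model and find that a stronger factor improves its Sharpe ratio. In the proportional regime, our Proposition 1 is the LDA counterpart of their calculation. These papers evaluate a given population. To our knowledge, the optimization over all populations has not been considered.

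The idea of seeking a covariance-free bound comes from Muthukumar et al. (2020) and Holzmüller (2021), who bound the noise error of interpolating regression from below. Their arguments do not apply here. Pseudoinverse LDA does not interpolate, a distinction that Chang et al. (2026) stress for portfolios. Moreover, its error is governed by a ratio of signal to noise, and both parts change with the covariance. Our proofs use the leave-one-feature-out device of Bartlett et al. (2020) and the conic formulas of Amelunxen et al. (2014) and McCoy and Tropp (2014).

### 1.3 Organization

Section 2 defines the classifier and expresses its error through an angle. Section 3 states and interprets the results. Section 4 evaluates the limits and compares them with interpolating rules, and Section 5 concludes. The proofs are in Appendix A.

## 2 LDA Setup

We observe $n/2$ points $x_{ki}\in\mathbb R^p$ from each of two equally likely classes $\mathcal N(\mu_k,\Sigma)$, $k=1,2$. Write
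$$
\delta:=\mu_1-\mu_2,\qquad \Delta^2:=\delta^\top\Sigma^{-1}\delta,\qquad \nu:=\Sigma^{-1/2}\delta/\Delta .
$$
Thus $\Delta$ is the Mahalanobis distance and the unit vector $\nu$ is the whitened signal direction. The Bayes error is $R_{\rm Bayes}=\Phi(-\Delta/2)$. Let $\widehat\mu_k$ be the class sample means and let $\widehat\Sigma:=n^{-1}\sum_{k,i}(x_{ki}-\widehat\mu_k)(x_{ki}-\widehat\mu_k)^\top$.

**Definition 1 (Pseudoinverse LDA).** Put $\widehat\beta:=\widehat\Sigma^+(\widehat\mu_1-\widehat\mu_2)$. A point $x$ is assigned to class 1 exactly when $\widehat\beta^\top\{x-(\widehat\mu_1+\widehat\mu_2)/2\}>0$.

Let $\theta$ be the angle between $\Sigma^{1/2}\widehat\beta$ and $\nu$. Given the training sample, the misclassification error is
$$
R_{\rm LDA}=\frac12\Phi\Big(-\frac{\Delta\cos\theta-\zeta}{2}\Big)+\frac12\Phi\Big(-\frac{\Delta\cos\theta+\zeta}{2}\Big),
\qquad
\zeta:=\frac{\widehat\beta^\top(\widehat\mu_1+\widehat\mu_2-\mu_1-\mu_2)}{\|\Sigma^{1/2}\widehat\beta\|}.
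$$
Because $\widehat\mu_1+\widehat\mu_2$ is independent of $\widehat\beta$, we have $\zeta\sim\mathcal N(0,4/n)$. Consequently
$$
R_{\rm LDA}=\Phi\big(-\tfrac12\Delta\cos\theta\big)+O_p(n^{-1}),
\qquad
R_{\rm LDA}\ge\Phi\big(-\tfrac12\Delta|\cos\theta|\big).\tag{1}
$$
The inequality holds for every linear rule, since its right side is the Bayes error after projection onto the direction of the rule.

For $p/n\to\gamma$, Theorems 1 and 2 of Lu et al. (2026) give the limits in probability
$$
R_{\rm under}(\gamma):=\Phi\Big(-\frac{\sqrt{1-\gamma}\,\Delta^2}{2\sqrt{\Delta^2+4\gamma}}\Big),
\qquad
R_{\rm iso}(\gamma):=\Phi\Big(-\frac{\sqrt{\gamma-1}\,\Delta^2}{2\gamma\sqrt{\Delta^2+4\gamma}}\Big).
$$
The first holds for $\gamma<1$ and any $\Sigma$. The second holds for $\gamma>1$ and $\Sigma=\sigma^2I_p$.

## 3 Main Results

All population parameters may vary with $n$. We write $\gamma_n:=p/n$ and make three assumptions.

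**Assumption 1.** $n\to\infty$ and $p-n\to\infty$.

**Assumption 2.** The $x_{ki}\sim\mathcal N(\mu_k,\Sigma)$ are independent, and $\Sigma$ is deterministic and positive definite.

**Assumption 3.** $\Delta$ stays in a compact subset of $(0,\infty)$.

Assumption 1 includes the proportional regime $\gamma_n\to\gamma\in(1,\infty)$, and also lets $\gamma_n$ tend to $1$ or to $\infty$. Assumption 2 allows spikes, spectral gaps and arbitrarily fast decay. Assumption 3 is the signal condition of Lu et al. (2026).

### 3.1 A Covariance-free Lower Bound

For $\gamma>1$ define
$$
\tau_*(\gamma):=\frac{1+4/\Delta^2}{\gamma(\gamma-1)},
\qquad
R_*(\gamma):=\Phi\Big(-\frac{\Delta}{2\sqrt{1+\tau_*(\gamma)}}\Big).
$$

**Theorem 1.** *Under Assumptions 1–3, for every $\varepsilon>0$, with probability tending to one,*
$$
\tan^2\theta\ge(1-\varepsilon)\,\tau_*(\gamma_n)
\qquad\text{and}\qquad
R_{\rm LDA}-R_{\rm Bayes}\ge(1-\varepsilon)\{R_*(\gamma_n)-R_{\rm Bayes}\}.
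$$

Since the sequence of populations is arbitrary, the convergence is uniform over all $(\Sigma,\delta)$ with $\Delta$ in a given compact set.

To interpret the bound, observe that $R_{\rm under}(\gamma_0)$ has the same form as $R_*$, with $\tau_*$ replaced by $(1+4/\Delta^2)\gamma_0/(1-\gamma_0)$. This gives the reflection law
$$
R_*(\gamma)=R_{\rm under}\Big(\frac1{\gamma^2-\gamma+1}\Big).
$$
The map $\gamma\mapsto1/(\gamma^2-\gamma+1)$ does not involve $\Delta$. At equal Mahalanobis distance, an over-parameterized model can therefore improve on ordinary LDA at ratio $\gamma_0$ only if $\gamma^2-\gamma+1>1/\gamma_0$. For large $\gamma$, the excess error cannot decay faster than $\gamma^{-2}$.

An invertible linear transformation of the features changes $\Sigma$ and preserves $\Delta$. Theorem 1 thus also limits the gain from any such preprocessing that is chosen independently of the sample, even with knowledge of the true parameters.

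The mechanism is as follows. Except for degenerate spectra, the pseudoinverse weights the $i$th population eigendirection in proportion to $t_i^2$, where $t_i\in(0,1)$ and $\sum_it_i=n-2$. The signal receives weight at most one, while the noise receives total weight $\sum_it_i^2\ge(n-2)^2/p$.

### 3.2 Covariance Structures Attaining the Bound

A single spike in the direction of the signal shows that Theorem 1 is sharp.

**Proposition 1.** *Under Assumptions 1–3, let $\Sigma=\sigma^2\{I_p+(\lambda-1)\delta\delta^\top/\|\delta\|^2\}$, with $\lambda/\gamma_n$ bounded away from zero. Put $h:=\{1+(\gamma_n-1)/\lambda\}^2$. Then $\mathbb P(\cos\theta>0)\to1$ and*
$$
\tan^2\theta=(1+o_p(1))\Big\{\frac{\gamma_n-1}{\lambda^2}+\frac{h+4h^2/\Delta^2}{\gamma_n(\gamma_n-1)}\Big\}.\tag{2}
$$
*In particular, $\tan^2\theta/\tau_*(\gamma_n)\to1$ in probability if $\lambda/\gamma_n^{3/2}\to\infty$.*

The angle bound in Theorem 1 is therefore sharp throughout Assumption 1. By (1), the bound on the excess error is sharp when $p=o(n^{3/2})$. In the proportional regime, $\lambda=1$ recovers $R_{\rm iso}$, and varying $\lambda$ produces every possible limit.

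**Corollary 1.** *Fix $\Delta>0$ and let $\gamma_n\to\gamma\in(1,\infty)$. The constants that occur as limits in probability of $R_{\rm LDA}$, along some sequence of populations satisfying Assumption 2, form exactly the interval $[R_*(\gamma),1/2]$.*

The next theorem identifies all populations at the lower endpoint. Let $(\sigma_i,v_i)$ be the eigenvalues and orthonormal eigenvectors of $\Sigma$, so that $(v_i^\top\nu)^2$ is the share of $\Delta^2$ carried by $v_i$.

**Theorem 2.** *Under Assumptions 1–3 with $\gamma_n\to\gamma\in(1,\infty)$, we have $R_{\rm LDA}-R_*(\gamma)\to0$ in probability if and only if there are constants $c_n>0$ such that*

*(i) $p^{-1}\#\{i:|\sigma_i/c_n-1|>\varepsilon\}\to0$ for every $\varepsilon>0$, and*

*(ii) $\sum_{i:\,\sigma_i\le Cc_n}(v_i^\top\nu)^2\to0$ for every $C<\infty$.*

There may be any number $o(p)$ of spikes, and they may diverge at any rate. Both conditions hold for compound symmetry with a fixed correlation $\rho\in(0,1)$ and $\delta=\mathbf 1_p$. Lu et al. (2026) observe a slower second descent for this design than for identity covariance, in simulations where $\Delta$ grows with $p$ under the latter. At equal $\Delta$ the ranking is reversed. Compound symmetry gives the deepest possible second descent, and its limiting error decreases to $R_{\rm Bayes}$ as $\gamma\to\infty$.

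### 3.3 Generic Signal Directions

Any improvement on the isotropic curve requires the signal to be aligned with the covariance.

**Theorem 3.** *Under Assumptions 1–3 with $\gamma_n\to\gamma\in(1,\infty)$, let $\delta=\Delta\Sigma^{1/2}\nu$, where $\nu$ is drawn uniformly from the unit sphere before the data are sampled. Then $R_{\rm LDA}\ge R_{\rm iso}(\gamma)-o_p(1)$.*

Under isotropy the law of $R_{\rm LDA}$ does not depend on $\nu$. Hence, with $\delta$ ranging over mean differences at a fixed Mahalanobis distance $\Delta$, our results give
$$
\inf_\Sigma\inf_\delta\mathbb E R_{\rm LDA}\to R_*(\gamma),
\qquad
\inf_\Sigma\sup_\delta\mathbb E R_{\rm LDA}\to R_{\rm iso}(\gamma).
$$
In terms of preprocessing, exact whitening is optimal against a least favorable signal. If the signal direction is known, it is optimal to whiten and then stretch along that direction.

## 4 Numerical Illustration

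A linear score that reproduces the training labels exactly is constant on each training class, so its direction lies in the null space of $\widehat\Sigma$. Maximal data piling (Ahn and Marron, 2010) is an example. After whitening, this null space is a uniformly random subspace of dimension $p-n+2$. Every direction in it satisfies $\cos^2\theta\le1-1/\gamma+o_p(1)$. By (1), every such rule has limiting error at least
$$
R_{\rm null}(\gamma):=\Phi\big(-\tfrac12\Delta\sqrt{1-1/\gamma}\big).
$$
We have $R_*(\gamma)<R_{\rm null}(\gamma)$ exactly when $\gamma>1+4/\Delta^2$. Beyond this ratio, on the populations of Theorem 2, pseudoinverse LDA outperforms every exactly interpolating linear score, including one selected by an oracle. Table 1 evaluates the closed forms; no simulation is involved.

| $\gamma$ | $1/(\gamma^2-\gamma+1)$ | $R_*$ | $R_{\rm null}$ | $R_{\rm iso}$ |
|---|---|---|---|---|
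| 1.5 | 4/7 | 0.301 | 0.282 | 0.383 |
| 2 | 1/3 | 0.240 | 0.240 | 0.386 |
| 4 | 1/13 | 0.177 | 0.193 | 0.423 |
| 10 | 1/91 | 0.161 | 0.171 | 0.464 |

*Table 1: Limiting errors for $\Delta=2$, where $R_{\rm Bayes}=0.159$.*

## 5 Conclusion

The second descent of pseudoinverse LDA depends on the covariance matrix, but its lower envelope depends only on $\gamma$ and $\Delta$ and is a reflection of the under-parameterized curve. The envelope is attained exactly by asymptotically flat spectra with the signal in diverging spikes. For generic signals, isotropy is optimal.

Several questions remain. Our proofs use Gaussian sampling, and the argument for degenerate spectra uses the boundedness of $\Delta$. It would be useful to remove these restrictions, to find the envelope under a bound on the condition number, and to allow preprocessing estimated from the training sample.

## Appendix A Theoretical Proofs

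Put $N:=n-2$, $m:=p-N$ and $\Pi:=I_p-\nu\nu^\top$. Under Assumption 1,
$$
\tau_*(\gamma_n)\sim\Big(1+\frac4{\Delta^2}\Big)\frac{N^2}{pm}.
$$
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For random $Y$, the statement $X=O_p(Y)$ means that $X/Y$ is tight.

We often apply the following two facts conditionally. If $Y\sim\mathcal N(y_0,S)$ is not identically zero, then
$$
\operatorname{Var}\|Y\|^2\le4\|S\|\,\mathbb E\|Y\|^2,\tag{3}
$$
$$
\mathbb P\big(\|Y\|^2\le\varepsilon\,\mathbb E\|Y\|^2\big)\le\sqrt{e\varepsilon}.\tag{4}
$$
The variance in (3) equals $4y_0^\top Sy_0+2\operatorname{tr}S^2$. For (4), diagonalize $S$ and use $e^{-y}\le(1+2y)^{-1/2}$ to obtain $\mathbb Ee^{-u\|Y\|^2}\le(1+2u\mathbb E\|Y\|^2)^{-1/2}$. Then apply Markov's inequality with $u=(2\varepsilon\mathbb E\|Y\|^2)^{-1}$.

*Whitening and reduction.* Rotating the data or multiplying them by a scalar does not change the error. We may therefore take $\Sigma=\operatorname{diag}(\sigma_i)$, scaled so that
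$$
t_i:=\frac{\sigma_i}{1+\sigma_i}\quad\text{satisfies}\quad\sum_{i=1}^pt_i=N .
$$
Define
$$
T:=\operatorname{diag}(t_i),\qquad D:=\sum_it_i(1-t_i),\qquad s:=\nu^\top T^2\nu\in(0,1).
$$

In law, $n\widehat\Sigma=\Sigma^{1/2}Z^\top Z\Sigma^{1/2}$, where $Z=(z_1,\dots,z_p)$ is an $N\times p$ standard Gaussian matrix. The whitened difference of the sample means is $d=\Delta\nu+a$, where $a\sim\mathcal N(0,4I_p/n)$ is independent of $Z$. Set
$$
H:=(Z\Sigma Z^\top)^{-1},\qquad A:=\Sigma Z^\top H,\qquad M:=AA^\top .
$$
Then $ZA=I_N$, $A^\top\Sigma^{-1}A=H$ and $\Sigma^{1/2}\widehat\Sigma^+\Sigma^{1/2}=nM$. Thus $\theta$ is the angle between $Md$ and $\nu$.

*Removing the Wishart factor.* Write $Z=W^{1/2}U^\top$. Here $W=ZZ^\top$ is Wishart with $p$ degrees of freedom, and $U$ is an independent uniformly distributed $p\times N$ matrix with orthonormal columns. Set
$$
B:=\Sigma U(U^\top\Sigma U)^{-1},\qquad K:=BB^\top,\qquad L:=\frac{D}{m-1}K .
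$$
Then $M=BW^{-1}B^\top$. Since $\mathbb EW^{-1}=I_N/(m-1)$, we have $L=\mathbb E(DM\mid U)$.

By block inversion, the first column of $W^{-1}$ is a positive multiple of $(1,-W_{22}^{-1}W_{21})$. The second block is spherically symmetric, and its squared norm is a ratio $\chi^2_{N-1}/\chi^2_{m+2}$ of independent variables (see Muirhead, 1982, Section 3.2, for the Wishart facts used). By rotation invariance, given $(U,d)$, the direction of $Md$ has the law of the direction of
$$
w:=Kd+\sqrt{d^\top Kd}\;Bg/\chi .\tag{5}
$$
Here $g$ is standard Gaussian on the hyperplane orthogonal to $B^\top d$, and $\chi^2\sim\chi^2_{m+2}$ is independent of it.

We need two lemmas. For an index set $I$ with $|I|\le2$, put
$$
H_I:=\Big(\sum_{l\notin I}\sigma_lz_lz_l^\top\Big)^{-1},\qquad D_I:=\sum_{l\notin I}t_l(1-t_l),\qquad q_I:=z^\top H_Iz,
$$
where $z\sim\mathcal N(0,I_N)$ is independent of $H_I$. Let $\psi(y):=y-1+e^{-y}$.

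**Lemma 1.** *For $m\ge2$ and $y>0$,*
$$
\mathbb P(q_I>e^{2y})\le3e^{(|I|-1)y/2-D_I\psi(y)/2},
\qquad
\mathbb P(q_I\le e^{-2y})\le3e^{-D_I\psi(y)/2}.
$$

**Proof.** We use the following published facts. A closed convex cone $\mathcal C$ that is not a subspace has intrinsic volumes, which form the law of a nonnegative integer variable $V$ with these properties.

- $V$ is even with probability $1/2$, and a uniformly random subspace of codimension $N$ meets $\mathcal C\setminus\{0\}$ with probability $2\mathbb P(V\in\{N+1,N+3,\dots\})$. These are the Gauss–Bonnet and Crofton formulas (Amelunxen et al., 2014, Section 5).
- The squared norm $X$ of the projection of a standard Gaussian vector onto $\mathcal C$ has the mixture law $\chi^2_V$ (McCoy and Tropp, 2014, Theorem 3.1). Hence $\mathbb Eb^{-V/2}=\mathbb Ee^{-(b-1)X/2}$ for $b>0$.

Delete the coordinates in $I$ from $Z$, $\Sigma$ and $T$. Then $q_I=\min\{u^\top\Sigma^{-1}u:Zu=z\}$. For positive $b\ne1$, let
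$$
\mathcal C:=\{(u,u_0):u_0\ge0,\ u^\top\Sigma^{-1}u\le b^2u_0^2\}.
$$
We have $q_I\le b^2$ exactly when the kernel of $(Z,-z)$ meets $\mathcal C\setminus\{0\}$. Therefore
$$
\mathbb P(q_I>b^2)\le2\mathbb P(V\le N-1),\qquad \mathbb P(q_I\le b^2)\le2\mathbb P(V\ge N+1).
$$

For a standard Gaussian vector $(\xi,\xi_0)$,
$$
X=\max_{(u,u_0)\in\mathcal C}\{2\xi^\top u-\|u\|^2+2\xi_0u_0-u_0^2\}.
$$
If $b>1$, then $2\xi_0u_0-u_0^2\ge-b^2u_0^2-\xi_0^2/(b^2-1)$. Restricting to the boundary of $\mathcal C$ and using $(I+\Sigma^{-1})^{-1}=T$ gives $X\ge\xi^\top T\xi-\xi_0^2/(b^2-1)$. If $b<1$, the scalar inequality is reversed, and the constraint $b^2u_0^2\ge u^\top\Sigma^{-1}u$ gives the reverse bound on $X$. In both cases $-(b-1)X\le-(b-1)\xi^\top T\xi+\xi_0^2/(b+1)$, so
$$
\mathbb Eb^{-V/2}\le(1+1/b)^{1/2}\prod_{l\notin I}(1-t_l+bt_l)^{-1/2}.
$$

The function $y\mapsto\log(1-t+te^y)-ty$ vanishes at zero together with its derivative. Its second derivative is at least $t(1-t)e^{-|y|}$, so the function is at least $t(1-t)\psi(|y|)$. Writing $t_I:=\sum_{l\in I}t_l\in[0,|I|]$, we obtain
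$$
\mathbb Eb^{-V/2}\le(1+1/b)^{1/2}\,b^{-(N-t_I)/2}\,e^{-D_I\psi(|\log b|)/2}.
$$
Markov's inequality gives $\mathbb P(V\le N-1)\le b^{(N-1)/2}\mathbb Eb^{-V/2}$ for $b=e^y$, and $\mathbb P(V\ge N+1)\le b^{(N+1)/2}\mathbb Eb^{-V/2}$ for $b=e^{-y}$. Both claims follow, because $2\sqrt2<3$. ∎

**Lemma 2.** *Suppose $D\to\infty$. Then $\|H\|=O_p(1/D)$ and $D\operatorname{tr}H^2\to1$ in probability. For an absolute constant $C$ and all large $D$,*
$$
\mathbb E\big(L_{ij}-t_i^2\mathbf 1\{i=j\}\big)^2\le Ct_i^2t_j^2/D\qquad\text{for all }i,j.\tag{6}
$$

**Proof.** Write $X=O_*(b)$ if, for each fixed $k$, $\|X\|_{L^k}\le C_kb$ once $D$ exceeds a threshold depending only on $k$. Such bounds multiply, by Hölder's inequality.

*Spectral bounds.* Since $D_I\ge D/2$ and $\psi(y)\ge\min(y,y^2)/3$, Lemma 1 gives
$$
\mathbb P(|\log q_I|>2y)\le6\exp\{y/2-D\min(y,y^2)/12\}.
$$
Integrating yields $q_I^{\pm1}=1+O_*(D^{-1/2})$, and also $\mathbb Eq_I^k\le C^k$ for $k=\lfloor D/50\rfloor$. Keeping only the top eigenvector of $H_I$ shows that
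$$
\mathbb Eq_I^k\ge(2k-1)!!\,\mathbb E\|H_I\|^k\ge(k/e)^k\,\mathbb E\|H_I\|^k .
$$
Together with $\operatorname{tr}H_I=\mathbb E(q_I\mid H_I)$, this gives
$$
\|H_I\|=O_*(D^{-1}),\qquad\operatorname{tr}H_I=1+O_*(D^{-1/2}),\qquad\|H_I^j\|_F=O_*(D^{1/2-j})\quad(j=1,2).
$$
Below we also use that a centered Gaussian quadratic or bilinear form has $L^k$ norm at most $C_k$ times the Frobenius norm of its matrix.

*Diagonal terms.* By the Sherman–Morrison formula, the $i$th row of $A$ is $t_i\rho_i(H_iz_i)^\top$, where
$$
\rho_i:=(1-t_i+t_iz_i^\top H_iz_i)^{-1}=1+O_*(D^{-1/2}).
$$
Interlacing gives $0\le\operatorname{tr}H_i^2-\operatorname{tr}H^2\le\|H_i\|^2$. Hence $M_{ii}=t_i^2\{\operatorname{tr}H^2+O_*(D^{-3/2})\}$. Since $t_i^2/\sigma_i=t_i(1-t_i)$, Minkowski's inequality gives
$$
\operatorname{tr}H=\sum_iM_{ii}/\sigma_i=D\operatorname{tr}H^2+O_*(D^{-1/2}).
$$
It follows that $D\operatorname{tr}H^2=1+O_*(D^{-1/2})$ and $DM_{ii}=t_i^2\{1+O_*(D^{-1/2})\}$.

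*Off-diagonal terms.* For $i\ne j$ put $I=\{i,j\}$. A second use of Sherman–Morrison gives $H_iz_i=H_I(z_i-c_{ij}z_j)$, where
$$
|c_{ij}|\le\frac{|z_j^\top H_Iz_i|}{z_j^\top H_Iz_j}=O_*(D^{-1/2}).
$$
Now $z_i^\top H_I^2z_j=O_*(D^{-3/2})$, while $z_i^\top H_I^2z_i$ and $z_j^\top H_I^2z_j$ are $O_*(D^{-1})$. Thus $DM_{ij}=t_it_jO_*(D^{-1/2})$. Conditional Jensen's inequality transfers both estimates from $DM$ to $L$. ∎

**Proof of Theorem 1.** We first prove the angle bound. By passing to subsequences, it suffices to treat three cases: $D$ is bounded; $D\to\infty$ and $s\to0$; or $D\to\infty$ and $s$ is bounded away from zero.

*Bounded $D$: the signal term.* Let $\ell:=\nu^\top\Sigma\nu$ and $c:=\Sigma\nu/\ell$. Then $\Sigma=\ell cc^\top+\Sigma_0$, where $\Sigma_0\succeq0$ has rank $p-1$ and $\Sigma_0\nu=0$. The matrix $H_0:=(Z\Sigma_0Z^\top)^{-1}$ depends only on $Z\Pi$. Given $Z\Pi$, the vector $y:=Zc$ is Gaussian with identity covariance, because $\nu^\top c=1$. By Sherman–Morrison, $A^\top\nu=\ell H_0y/(1+\ell y^\top H_0y)$. If $v$ is a top unit eigenvector of $H_0$, then
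$$
\nu^\top M\nu\le\frac{\|H_0\|}{y^\top H_0y}\le(v^\top y)^{-2}=O_p(1).\tag{7}
$$
Also $q_\varnothing=O_p(1)$ by Lemma 1, so $\operatorname{tr}H=O_p(1)$ by (4).

*Bounded $D$: the noise term.* Let $J:=\{i:\sigma_i>1\}$. The definition of $D$ gives $|J|\le N+2D$ and $\sum_{i\notin J}\sigma_i\le4D$. Put $k:=\lfloor\min(N,m)^{1/4}\rfloor\to\infty$. Extend the columns $Z_J$ by fresh Gaussian columns to an $N\times(N+k)$ matrix $\widetilde Z$, and set $\Omega:=(\widetilde Z\widetilde Z^\top)^{-1}$.

Apply Lemma 2 to $\widetilde Z$ with covariance $(N/k)I_{N+k}$, for which the parameter $D$ equals $Nk/(N+k)\sim k$. This gives
$$
\operatorname{tr}\Omega^2=(1+o_p(1))N^2/k^3,\qquad\operatorname{tr}\Omega^4=o_p\big((\operatorname{tr}\Omega^2)^2\big).
$$

Let $G:=\sum_{i\notin J}\sigma_iz_iz_i^\top$, which is independent of $\Omega$ and satisfies $G\preceq H^{-1}$. Writing $A_J$ for the rows of $A$ in $J$, the identity $ZA=I_N$ reads $Z_JA_J+GH=I_N$. Therefore
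$$
\operatorname{tr}\Omega^2=\operatorname{tr}(\Omega^2Z_JA_J)+\operatorname{tr}(\Omega^2GH).
$$
By Cauchy–Schwarz, the square of the last term is at most
$$
\operatorname{tr}(\Omega^4G)\operatorname{tr}(HGH)=O_p(D\operatorname{tr}\Omega^4\operatorname{tr}H)=o_p\big((\operatorname{tr}\Omega^2)^2\big).
$$
For the first term, use Hölder's inequality for Schatten norms with exponents $4/3$ and $4$. Since $\Omega^2Z_JZ_J^\top\Omega^2\preceq\Omega^3$, that term is at most $(\operatorname{tr}\Omega^2)^{3/4}(\operatorname{tr}M^2)^{1/4}$. Consequently $\Lambda:=\|M\|_F$ satisfies
$$
\Lambda^2\ge(1-o_p(1))N^2/k^3 .
$$

By (7), $\|M\nu\|^2\le\|M\|\,\nu^\top M\nu=O_p(\Lambda)$. Thus $\|\Pi M\|_F^2=(1-o_p(1))\Lambda^2$ and $(\nu^\top Md)^2=O_p(1+\Lambda/n)$. Applying (4) conditionally on $Z$ gives $\Lambda^2/n=O_p(\|\Pi Md\|^2)$. Hence
$$
\cot^2\theta=O_p(n/\Lambda^2+1/\Lambda)=O_p(k^3/N).
$$
As $\tau_*(\gamma_n)=O(N/m)=O(N/k^4)$, we conclude that $\tan^2\theta/\tau_*(\gamma_n)\to\infty$ in probability.

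*Diverging $D$: quadratic forms.* Changing the signs of columns of $Z$ shows that the law of $L$ is invariant under conjugation by diagonal sign matrices. In particular, distinct entries above the diagonal are uncorrelated, and $\mathbb E(L-T^2)^2$ is diagonal. Then (6) gives
$$
\mathbb E\{\nu^\top(L-T^2)\nu\}^2\le C's^2/D,\qquad\mathbb E\|(L-T^2)\nu\|^2\le CN/D,
$$
and so
$$
\nu^\top L\nu=s(1+o_p(1)),\qquad\|L\nu\|^2=o_p(N).\tag{8}
$$
For any deterministic nonzero diagonal matrix $F$, (6) also gives
$$
\operatorname{tr}(FLF)=(1+o_p(1))\operatorname{tr}(F^2T^2),\qquad
\|FLF\|_F^2=O_p\Big(\operatorname{tr}(F^4T^4)+\frac{\{\operatorname{tr}(F^2T^2)\}^2}{D}\Big).\tag{9}
$$

*Diverging $D$: truncation.* To prevent a few coordinates from dominating the noise when $p$ is very large, set
$$
\eta^2:=N^{3/2}/p,\qquad F:=\operatorname{diag}\{\min(1,\eta/t_i)\},\qquad r:=N^{-1}\sum_i\min(t_i,\eta)^2 .
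$$
If at least $\sqrt N$ of the $t_i$ exceed $\eta$, then $r\ge N/p$. Otherwise the remaining $t_i$ sum to at least $N-\sqrt N$, and Cauchy–Schwarz applies to them. In either case
$$
r\ge(1-N^{-1/2})^2N/p,\qquad\eta^2=o(Nr).\tag{10}
$$

Let $\Gamma:=\Pi'F$, where $\Pi'$ is the orthogonal projection onto $(F\nu)^\perp$. Then $\|\Gamma\|\le1$ and $\Gamma\nu=0$, so $\|\Pi u\|\ge\|\Gamma u\|$ for every $u$. By (9) and (10),
$$
\operatorname{tr}(\Gamma L\Gamma^\top)=Nr(1+o_p(1)),\qquad\|\Gamma L\Gamma^\top\|=o_p(Nr).\tag{11}
$$

Put $\bar w:=Dw/(m-1)$, with $w$ as in (5). Given $(U,d,\chi)$, the vector $\Gamma\bar w$ is Gaussian with mean $\Gamma Ld$. Its covariance is $(d^\top Ld/\chi^2)\,\Gamma L\Gamma^\top$ minus a positive semidefinite matrix of rank at most one. By (3), (8) and (11),
$$
\|\Gamma\bar w\|^2=(1+o_p(1))\Big\{\|\Gamma Ld\|^2+\frac{Nr}{m}\,d^\top Ld\Big\},
\qquad
\nu^\top\bar w=\nu^\top Ld+O_p\Big(\sqrt{s\,d^\top Ld/m}\Big).\tag{12}
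$$

*Diverging $D$ with $s\to0$.* Cauchy–Schwarz and (8) give $(\nu^\top\bar w)^2\le(1+o_p(1))\,s\,d^\top Ld$. By (12), $\tan^2\theta\ge(1-o_p(1))Nr/(ms)$. In view of (10), again $\tan^2\theta/\tau_*(\gamma_n)\to\infty$ in probability.

*Diverging $D$ with $s$ bounded below.* By (8), $\nu^\top La=o_p(1)$. By (9) with $F$ replaced by $I_p$, we have $a^\top La=4\operatorname{tr}T^2/N+o_p(1)$. Since $Nr\le\operatorname{tr}T^2\le N$,
$$
d^\top Ld\ge(1-o_p(1))(\Delta^2s+4r),\qquad\nu^\top\bar w=\Delta s+o_p(1).\tag{13}
$$

It remains to bound $Y:=\Gamma Ld$ from below. Write $a=2\xi/\sqrt n$ with $\xi$ standard Gaussian. Given $U$, the variable $(\Gamma\xi)^\top Y$ has mean $2\operatorname{tr}(\Gamma L\Gamma^\top)/\sqrt n$. Its conditional variance is at most $2\mathbb E(\|Y\|^2\mid U)$, which is $O_p(\|Y\|^2)$ by (4). On the other hand, $Y$ lies in the range of $\Gamma L$, which has dimension at most $N$. The projection of $\Gamma\xi$ onto that range has norm at most $(1+o_p(1))\sqrt N$. Hence
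$$
\frac{2}{\sqrt n}\operatorname{tr}(\Gamma L\Gamma^\top)\le\|Y\|\big\{(1+o_p(1))\sqrt N+O_p(1)\big\},
$$
and (11) gives $\|Y\|^2\ge(4-o_p(1))r^2$.

Combine this with (12) and (13), and put $\varrho:=rp/(sN)$. We obtain
$$
\tan^2\theta\ge(1-o_p(1))\,\frac{4r^2+(\Delta^2s+4r)Nr/m}{\Delta^2s^2}
=(1-o_p(1))\,\frac{N^2}{pm}\Big(\varrho+\frac{4\varrho^2}{\Delta^2}\Big).\tag{14}
$$
By (10) and $s\le1$, we have $\varrho\ge1-o(1)$. This proves the angle bound.

*Conclusion.* Let $\mathcal E(\tau):=\Phi(-\Delta/(2\sqrt{1+\tau}))-R_{\rm Bayes}$, an increasing function with $\mathcal E(0)=0$. Differentiation shows that $\mathcal E'(u)\ge e^{-\Delta^2/8}\mathcal E'(\tau)$ for $0\le u\le\tau$. Thus $\tau\mathcal E'(\tau)\le e^{\Delta^2/8}\mathcal E(\tau)$, and $\mathcal E(c\tau)/\mathcal E(\tau)\to1$ as $c\to1$, uniformly in $\tau>0$ and in bounded $\Delta$. By (1), $R_{\rm LDA}-R_{\rm Bayes}\ge\mathcal E(\tan^2\theta)$, so the bound on the excess error follows. ∎

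**Proof of Proposition 1.** Here $\nu=\delta/\|\delta\|$. Let $\omega:=\|U^\top\nu\|^2$, which has the law $\operatorname{Beta}(N/2,m/2)$. Thus $\omega=(1+o_p(1))N/p$ and $1-\omega=(1+o_p(1))m/p$. Put $c:=U^\top\nu/\sqrt\omega$ and write $Uc=\sqrt\omega\,\nu+\sqrt{1-\omega}\,\nu_\perp$, with $\nu_\perp$ a unit vector orthogonal to $\nu$.

Direct calculation gives $Bv=Uv$ for $v\perp c$, and
$$
f:=Bc=\frac{\lambda\sqrt\omega\,\nu+\sqrt{1-\omega}\,\nu_\perp}{1-\omega+\lambda\omega}.
$$
Hence $K=ff^\top+P_1$, where $P_1$ is an orthogonal projection of rank $N-1$ that annihilates $\nu$ and $f$. With $f_1:=\nu^\top f>0$,
$$
f_1^{-2}=(1+o_p(1))\frac{Nh}{p},\qquad\frac{\|\Pi f\|^2}{f_1^2}=(1+o_p(1))\frac{m}{N\lambda^2}.
$$
Both quantities are $O_p(1)$ by the assumption on $\lambda$. It follows that $f^\top d=\Delta f_1(1+o_p(1))$. Since $\|P_1a\|^2\to4$ in probability, $d^\top Kd=(1+o_p(1))(\Delta^2f_1^2+4)$.

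In (5) we may write $w=\alpha f+P_1w$, where
$$
\alpha=f^\top d+O_p\big(\sqrt{d^\top Kd/m}\big)=\Delta f_1(1+o_p(1)).
$$
In particular $\mathbb P(\cos\theta>0)\to1$. By (3), $\|P_1w\|^2=(1+o_p(1))\{4+(\Delta^2f_1^2+4)N/m\}$. Substituting into
$$
\tan^2\theta=\frac{\|\Pi f\|^2}{f_1^2}+\frac{\|P_1w\|^2}{\alpha^2f_1^2}
$$
gives (2). ∎

**Proof of Corollary 1.** Theorem 1 excludes limits below $R_*(\gamma)$. Since $M\succeq0$, we have $\cos\theta\ge\nu^\top Ma/\|Md\|$. The numerator is $O_p(\|M\nu\|/\sqrt n)$, and $\|M\nu\|=O_p(\|Md\|)$ by (4). Thus $R_{\rm LDA}\le1/2+o_p(1)$ by (1).

For fixed $\lambda$, the limit of (2) is continuous in $\lambda$ and decreases from $\infty$ to $\tau_*(\gamma)$ as $\lambda$ runs over $(0,\infty)$. This yields every point of the open interval. The endpoints are obtained by letting $\lambda\to\infty$, and by letting $\lambda\to0$ sufficiently slowly. ∎

**Proof of Theorem 2.** With our scaling of $\Sigma$, condition (i) and $\sum_it_i=N$ force $c_n\to1/(\gamma-1)$. Conditions (i) and (ii) are therefore jointly equivalent to
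$$
p^{-1}\sum_i(t_i-N/p)^2\to0\qquad\text{and}\qquad s\to1.\tag{15}
$$

*Necessity.* If $R_{\rm LDA}-R_*(\gamma)\to0$ in probability, then $\tan^2\theta/\tau_*(\gamma_n)\to1$ in probability by (1). The first two cases in the proof of Theorem 1 cannot occur along any subsequence, and (14) forces $\varrho\to1$. In the proportional regime $\eta>1$ eventually, so $r=\operatorname{tr}T^2/N\ge N/p$. Hence $s\to1$ and $r-N/p\to0$. The average in (15) equals $(N/p)(r-N/p)$, which proves (15).

*Sufficiency: norm bounds.* Assume (15). Then $\operatorname{tr}T^2/N\to1/\gamma$ and $D/(m-1)\to1/\gamma$. By Lemma 2, (8) and (9),
$$
\|H\|=O_p(1/N),\qquad\nu^\top K\nu=\gamma+o_p(1),\qquad\operatorname{tr}K/N=1+o_p(1).
$$

The set $J:=\{i:\sigma_i>2/(\gamma-1)\}$ has $o(N)$ elements. With probability tending to one, $\|Z\|\le C\sqrt N$ and all singular values of $Z_J$ exceed $\sqrt N/2$. For any $u\in\mathbb R^p$ we have $\|u_{J^c}\|^2\le2u^\top\Sigma^{-1}u/(\gamma-1)$ and $Z_Ju_J=Zu-Z_{J^c}u_{J^c}$. On the event above, therefore,
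$$
\|u\|^2\le C'\big(u^\top\Sigma^{-1}u+\|Zu\|^2/N\big)\quad\text{for all }u.\tag{16}
$$
Taking $u=Av$ gives $\|A\|^2=O_p(1/N)$. Hence the oblique projection $P:=AZ=BU^\top$ and the matrix $K=PP^\top$ have norm $O_p(1)$. Since $U^\top B=I_N$, the $N$ nonzero eigenvalues of $K$ are at least one. Their average tends to one, so $\operatorname{tr}K^2/N=1+o_p(1)$ as well.

*Sufficiency: the signal direction.* By (ii), $\nu=\nu'+\nu''$ with $\nu'^\top\Sigma^{-1}\nu'\to0$ and $\|\nu''\|\to0$. The vector $u:=(I_p-P)\nu'$ satisfies $Zu=0$. It also satisfies $u^\top\Sigma^{-1}u\le\nu'^\top\Sigma^{-1}\nu'$, because $\Sigma^{-1/2}P\Sigma^{1/2}$ is an orthogonal projection. By (16), $\|P\nu-\nu\|=o_p(1)$.

Let $Q:=UU^\top$, so that $PQ=P$ and $\nu^\top Q\nu=1/\gamma+o_p(1)$. Then
$$
\|P^\top\nu-\gamma Q\nu\|^2=\nu^\top K\nu-2\gamma\,\nu^\top P\nu+\gamma^2\nu^\top Q\nu=o_p(1).
$$
Applying $P$ gives $\|K\nu-\gamma\nu\|=o_p(1)$.

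*Conclusion.* Up to $o_p(1)$ terms, we now have $\nu^\top Kd=\gamma\Delta$, $\|\Pi Kd\|^2=4$ and $d^\top Kd=\gamma\Delta^2+4$. By (3) and (5),
$$
\nu^\top w=\gamma\Delta+o_p(1),\qquad
\|\Pi w\|^2=4+\frac{\gamma\Delta^2+4}{\gamma-1}+o_p(1)=\frac{\gamma(\Delta^2+4)}{\gamma-1}+o_p(1).
$$
Thus $\cos\theta=(1+\tau_*(\gamma))^{-1/2}+o_p(1)$, and (1) finishes the proof. ∎

**Proof of Theorem 3.** The pair $(\nu,d)$ is rotation invariant and independent of $M$. Given $(M,d)$, the component of $\nu$ orthogonal to $d$ is therefore uniformly oriented in $d^\perp$. Let $\theta'$ be the angle between $d$ and $Md$. Since $\nu^\top d/\|d\|=\Delta/\sqrt{\Delta^2+4\gamma}+o_p(1)$,
$$
\cos\theta=\frac{\Delta\cos\theta'}{\sqrt{\Delta^2+4\gamma}}+o_p(1).
$$
By (1), it suffices to show that $\cos^2\theta'\le(\gamma-1)/\gamma^2+o_p(1)$.

The direction of $d$ is uniform, so in (5) we may replace $d$ by a standard Gaussian vector $\xi$. As $g\perp B^\top\xi$,
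$$
\cos^2\theta'=\frac{(\xi^\top K\xi)^2}{\|\xi\|^2\|w\|^2}.
$$
We prove the bound along every deterministic sequence of matrices $B$ of rank $N$. It is then uniform in $B$ and so holds for random $B$. Rescale so that $\operatorname{tr}K=N$, and pass to a subsequence on which $\operatorname{tr}K^2/N$ either diverges or is bounded.

In the first case, two applications of (4) give $\operatorname{tr}K^2=O_p(\|K\xi\|^2)=O_p(\|w\|^2)$. Hence $\cos^2\theta'=O_p(N/\operatorname{tr}K^2)=o_p(1)$.

In the second case, $\|K\|=O(\sqrt N)$, and (3) gives
$$
\xi^\top K\xi=N(1+o_p(1)),\qquad\|w\|^2=(1+o_p(1))\big(\|K\xi\|^2+N^2/m\big).
$$
Cauchy–Schwarz on the $N$-dimensional range of $K$ yields $\|K\xi\|^2\ge(1-o_p(1))N$. Therefore
$$
\cos^2\theta'\le(1+o_p(1))\frac{N^2}{p(N+N^2/m)}=\frac{\gamma-1}{\gamma^2}+o_p(1),
$$
as required. ∎
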